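\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,times,fullpage,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fbar}{\overline{\mathcal{F}}}

\begin{document}

\title{A Sharp Threshold for Alpha-bits with $\alpha>0$: \\ \Large{Codes without Shared Randomness, Subspace Identification \\ and a Strong Converse}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional system is sent as an $\alpha$-dit if the receiver can error-correct any subspace of dimension about $d^\alpha$. Hayden and Penington found the rate at which a quantum channel can carry a long sequence of $\alpha$-dits with vanishing error. We strengthen both halves of their theorem, for every finite-dimensional memoryless channel and every $0<\alpha\leq1$. Below their capacity, the whole message can be sent as a single $\alpha$-dit, without shared randomness and with exponentially small error. The receiver does not even need a promise that the state lies in his chosen subspace: he can test whether it does, and recover it if so. The single $\alpha$-dit capacity and the subspace identification capacities therefore equal the $\alpha$-bit capacity, which answers two questions of Hayden and Penington. Above the capacity, the fidelity with which a random subspace can be recovered decays exponentially. The same statements hold with entanglement assistance. We also find the amortised rate for sending a single system when the subspace dimension is any sublinear function of $d$ that is at least two. The main new tools are a version of Dvoretzky's theorem that is uniform over entanglement with a reference, and a way of merging many unreliable subspace decoders into one hypothesis test.
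\end{abstract}

\tableofcontents

\section{Introduction}

Between sending a quantum state and merely testing it for equality lies a family of communication resources, introduced by Hayden and Penington~\cite{HP}. Alice sends Bob a $d$-dimensional system as an \emph{$\alpha$-dit} if every subspace of dimension about $d^\alpha$ can be error-corrected. Bob's decoder may depend on the subspace, but Alice's encoder may not. At $\alpha=1$ this is ordinary quantum communication, and at $\alpha=0$ it is a close relative of quantum identification~\cite{Winter,HW}. The intermediate resources have been applied to black holes~\cite{HPbh} and to state merging~\cite{YWH}.

The main theorem of~\cite{HP}, Theorem 4 there, expresses the $\alpha$-bit capacity of a channel $\cN$ through its mutual information $I$ and coherent information $I_c$. For $\alpha>0$ the capacity is
\begin{align}\label{eq:capacity}
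\cQ_\alpha(\cN)=\sup_{b\geq1}\frac1b\max_\rho\ \min\left(\frac{I(\rho,\cN^{\otimes b})}{1+\alpha},\ \frac{I_c(\rho,\cN^{\otimes b})}{\alpha}\right).
\end{align}

An example shows what this theorem leaves undecided. Give Alice $n$ noiseless qubit channels and take $\alpha=1/2$, so that the capacity is $4/3$. She scrambles a message of slightly fewer than $4n/3$ qubits with a random isometry, sends $n$ qubits and discards the rest. A subspace of dimension $\sqrt d$ that was fixed in advance is then very likely to be correctable. Three questions remain.

First, can one isometry work for all subspaces? The construction in~\cite{HP} keeps the isometry random, and pays for the shared randomness by reusing it on many separate $\alpha$-dits. Many small $\alpha$-dits do not make a large one. Whether a \emph{single} $\alpha$-dit can be sent at the rate (\ref{eq:capacity}) was left open in~\cite[Section 9.4]{HP}, the answer being known at $\alpha=0$~\cite{HW} and at $\alpha=1$.

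Second, what if Bob is not promised that the state lies in his subspace? He might wish to measure whether it does. This task is called subspace identification in~\cite[Section 9.3]{HP}, where it is asked whether it is possible at the rate (\ref{eq:capacity}).

Third, what happens above the capacity? The converse in~\cite{HP} rules out only vanishing error. Beigi and Tomamichel~\cite{BT} and Cheng and Tomamichel~\cite{CT}, following Kondra et al.~\cite{Kondra}, recently proved an exponential strong converse for the quantum capacity $\cQ_1$. Applied to a single subspace, it forces the fidelity to zero at rates above $\cQ_1/\alpha$. In our example that rate is $2$, so the interval from $4/3$ to $2$ is untouched.

In this article we answer all three questions, for all finite-dimensional channels and all $0<\alpha\leq1$. Below $\cQ_\alpha$, one fixed encoder lets Bob test for and recover any subspace of dimension $d^\alpha$, with exponentially small error. Above $\cQ_\alpha$, even a random subspace spanned by basis vectors can be recovered only with exponentially small fidelity.

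Section~\ref{sec:decoup} relates identification to error correction. We show that if the environment is forgetful and its state is roughly flat, then Bob needs no promise. This extends to subspaces a conclusion reached for single states by Hayden and Winter~\cite{HW}, also under a flatness condition. In the other direction, we show that subspace identification implies error correction with a dimension-independent error. The bound in~\cite{HP} lost a logarithm of the dimension. Section~\ref{sec:cap} states the capacity theorems.

Section~\ref{sec:ach} proves achievability. It was observed in~\cite{HP} that the usual net argument controls only states that are nearly maximally entangled with the reference. We use a transportation inequality to control all Schmidt spectra at once. Section~\ref{sec:opt} proves optimality. Its new ingredient is a reduction from subspace decoding to one hypothesis test, which remains valid at exponentially small fidelity. We then amplify the test by the polynomial method of~\cite{BT}. Examples, a summary and open questions occupy Sections~\ref{sec:examples} to~\ref{sec:discussion}.

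\section{Decoupling and subspace identification}\label{sec:decoup}

All Hilbert spaces are finite-dimensional, $d_X$ is the dimension of $X$, and $\log$ has base two. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the Schatten norms. The projector onto a subspace $T$ is $P_T$, and $P^\perp=\one-P$. For a vector $x$, not necessarily normalised, $x^X$ is the marginal of $\ket x\!\bra x$ on $X$. Identity factors are often omitted. Standard facts about entropy, fidelity and typicality can be found in~\cite{Wilde}.

In this section $\cM$ is a channel from $S$ to $B$, with Stinespring isometry $V:S\to B\otimes E$ and complementary channel $\cM^c$.

\begin{defn}[Subspace tasks]\label{def:tasks}
Each of the following conditions is required for every subspace $T\subseteq S$ of dimension at most $k$. We say that $\cM$ is, with error $\eps$,
\begin{enumerate}
\item \emph{$k$-correcting} if some channel $\mathcal D_T$ satisfies $\|\mathcal D_T\circ\cM|_T-\Id_T\|_\diamond\leq\eps$;
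\item \emph{weakly $k$-identifying} if some two-outcome measurement on $B$ accepts inputs in $T$, and rejects inputs orthogonal to $T$, with probability at least $1-\eps$;
\item \emph{$k$-extracting} if some channel $\mathcal D_T$ satisfies $\|\mathcal D_T\circ\cM-\mathcal X_T\|_\diamond\leq\eps$, where
\[
\mathcal X_T(\rho)=P_T\rho P_T+\Tr(P_T^\perp\rho)\ket{\bot}\!\bra{\bot}
\]
acts on all of $S$ and $\ket\bot$ is a flag orthogonal to $T$.
\end{enumerate}
\end{defn}

\emph{Strong} identification~\cite{HP} asks Bob to simulate any measurement made up of an orthonormal basis of $T$ together with $P_T^\perp$. Extraction implies strong identification, which implies weak identification. Extraction also implies correction, since the flag can be replaced by any state of $T$.

\begin{defn}[Forgetfulness]
The isometry $V$ is \emph{$K$-forgetful} with error $\eps$ and environment state $\sigma$ if, for $d_R=K$ and all unit vectors $\phi\in S\otimes R$,
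\begin{align}\label{eq:forget}
\big\|(V\phi)^{ER}-\sigma\otimes\phi^R\big\|_1\leq\eps.
\end{align}
\end{defn}

We need the information-disturbance theorem in the following form, and recall its short proof.

\begin{lemma}[Information-disturbance~\cite{KSW,BO}]\label{lem:infdist}
Suppose (\ref{eq:forget}) holds for all unit $\phi\in T\otimes R$, where $d_R=\dim T$. Then there are an isometry $W:B\to T\otimes E'$ and a unit vector $\zeta\in E'\otimes E$ with $\|WV\psi-\psi\otimes\zeta\|\leq\sqrt\eps$ for all unit $\psi\in T$.
\end{lemma}
\begin{proof}
Let $\zeta\in E_0\otimes E$ purify $\sigma$. For a contraction $W_0:B\to T\otimes E_0$ and a state $\rho$ on $T$ with purification $\phi$, the number $\operatorname{Re}\langle\phi\otimes\zeta,W_0V\phi\rangle$ is affine in each of $W_0$ and $\rho$. By Uhlmann's theorem and (\ref{eq:forget}), its maximum over $W_0$ is at least $1-\eps/2$. By the minimax theorem, one $W_0$ achieves this bound for all $\rho$. Complete $W_0$ to an isometry by adding a map into $T\otimes E_1$, and put $E'=E_0\oplus E_1$.
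\end{proof}

\begin{thrm}[Forgetfulness gives extraction]\label{thm:extract}
Let $V$ be $2K$-forgetful with error $0<\eps\leq1$ and environment state $\sigma$. Let $\Pi$ be a projector on $E$ of rank $r$ with $\Tr\Pi^\perp\sigma\leq\eps$ and $\|\Pi\sigma\Pi\|\leq\mu$. If $k\leq K$ and $kr\mu\leq\eps K$, then $\cM$ is $k$-extracting with error $32\eps^{1/4}$.
\end{thrm}

The decoder combines two tests. A test of low rank accepts $T$ and rejects everything orthogonal to a somewhat larger subspace. That larger subspace is still correctable, so a second test can pick out $T$ within it.

\begin{proof}
Fix $T$. Let $Q_1$ project onto the span of the vectors $(\one\otimes\bra e)V\psi\in B$, where $\psi\in T$ and $e$ lies in the range of $\Pi$. Its rank is at most $kr$, and $Q_1^\perp\Pi VP_T=0$. For unit $\psi\in T$ we therefore have
\begin{align}\label{eq:Q1accept}
\|Q_1^\perp V\psi\|^2\leq\|\Pi^\perp V\psi\|^2\leq2\eps.
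\end{align}

We claim that there is a subspace $T'$ of dimension at most $K$ such that
\begin{align}\label{eq:Q1reject}
\|Q_1V\psi\|^2\leq5\eps\quad\text{for all unit }\psi\perp T'.
\end{align}
If $K\geq d_S$, take $T'=S$. Otherwise let $T'$ be spanned by the top $K$ eigenvectors of $V^\dagger Q_1V$, and let $y=V\Phi$, with $\Phi$ maximally entangled on $T'\otimes R$. The support projector $\Sigma$ of $(Q_1y)^{ER}$ has rank at most $kr$, and $Q_1y=Q_1\Sigma y$. Using $\sigma\leq2\Pi\sigma\Pi+2\Pi^\perp\sigma\Pi^\perp$, we find
\[
\|Q_1y\|^2\leq\|\Sigma y\|^2\leq\eps+\Tr\Sigma\left(\sigma\otimes\tfrac{\one}{K}\right)\leq\eps+\frac{2kr\mu}{K}+2\eps\leq5\eps.
\]
The left side is the mean of the top $K$ eigenvalues, so it bounds all the others. This proves (\ref{eq:Q1reject}).

Apply Lemma~\ref{lem:infdist} to $T^+=T+T'$, whose dimension is at most $2K$. Use $W$ to regard $B$ as a subspace of $T^+\otimes E'$, extend $Q_1$ by zero, and set $Q_2=P_T\otimes\one^{E'}$. Let $Z$ be the spectral projector of $Q_1^\perp+Q_2^\perp$ for the interval $[0,\sqrt\eps]$. Then
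\[
\|ZQ_i^\perp\|\leq\eps^{1/4}\quad(i=1,2),\qquad Z^\perp\leq(Q_1^\perp+Q_2^\perp)/\sqrt\eps.
\]
We compare $L=Q_2ZV$ with the map $L_0\psi=P_T\psi\otimes\zeta$. For unit $\psi$, equations (\ref{eq:Q1accept}) and (\ref{eq:Q1reject}) and Lemma~\ref{lem:infdist} give
\[
\|(L-L_0)\psi\|\leq
\begin{cases}
\|Z^\perp V\psi\|+\sqrt\eps\leq\sqrt3\,\eps^{1/4}+\sqrt\eps, & \psi\in T,\\
\|ZQ_2^\perp\|+\|Q_2V\psi\|\leq\eps^{1/4}+\sqrt\eps, & \psi\in T^+\cap T^\perp,\\
\|ZQ_1^\perp\|+\|Q_1V\psi\|\leq\eps^{1/4}+\sqrt{5\eps}, & \psi\perp T^+.
\end{cases}
\]
Adding the three bounds yields $\|L-L_0\|\leq8\eps^{1/4}$.

Bob applies an instrument in which one outcome has Kraus operator $Q_2Z$. On that outcome he discards $E'$, and otherwise he outputs the flag. The first branch is within $2\|L-L_0\|$ of $\rho\mapsto P_T\rho P_T$ in diamond norm. The second is within $\|L^\dagger L-P_T\|\leq2\|L-L_0\|$ of the flag branch of $\mathcal X_T$.
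\end{proof}

\begin{thrm}[Identification gives correction]\label{thm:weak}
A weakly $k$-identifying channel with error $\eps$ is $k$-correcting with error $6\eps^{1/4}$.
\end{thrm}
\begin{proof}
Fix $T$ of dimension $2\leq j\leq k$ and restrict all maps to $T$. For $T_0\subset T$ of dimension $\lfloor j/2\rfloor$, let $U=2P_{T_0}-P_T$. After an isometric enlargement of $B$, which does not affect $\cM^c$, the test for $T_0$ is a projector $Q$. Treating $T_0$ and its complement separately gives $\|(2Q-\one)V-VU\|\leq4\sqrt\eps$. Since $2Q-\one$ is a unitary on $B$,
\[
\|\cM^c(U\cdot U^\dagger)-\cM^c\|_\diamond\leq8\sqrt\eps.
\]
Averaged over Haar-random $T_0$, conjugation by $U$ becomes $\lambda\Id+(1-\lambda)\mathcal R$, where $\mathcal R$ replaces its input by $P_T/j$ and $\lambda=(|\Tr U|^2-1)/(j^2-1)\leq0$. Hence $\|\cM^c\circ\mathcal R-\cM^c\|_\diamond\leq8\sqrt\eps$. Lemma~\ref{lem:infdist} now supplies a decoder with error at most $2(8\sqrt\eps)^{1/2}$.
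\end{proof}

\section{Alpha-bits and their thresholds}\label{sec:cap}

Let $\cN$ be a channel from $A$ to $B$ with Stinespring isometry $U_\cN:A\to B\otimes E$. For an input state $\rho$, let $H(A)$, $H(B)$ and $H(E)$ be the entropies of the input and of the two outputs. Then
\[
I_c(\rho,\cN)=H(B)-H(E),\qquad I(\rho,\cN)=H(A)+I_c(\rho,\cN),\qquad I(\cN)=\max_\rho I(\rho,\cN).
\]
A \emph{code} on $S$ for $n$ uses of $\cN$ is a channel $\cM=\cN^{\otimes n}\circ\mathcal E$, where $\mathcal E$ is any channel from $S$ to $A^n$. In an entanglement-assisted code, $\mathcal E$ also acts on Alice's half of a shared state, and Bob's half is counted as part of the output of $\cM$.

Put $k_\alpha(d)=\min(d,\lfloor d^\alpha\rfloor+1)$. An $\alpha$-dit in the sense of~\cite{HP} is a $k_\alpha(d)$-correcting code on $\mathbb C^d$. For the $\alpha$-bit capacity, rate $s$ means $\lceil ns/\log d\rceil$ such systems, with $d$ large. For the single $\alpha$-dit capacity it means one system with $d=\lceil2^{ns}\rceil$. Our converse covers both, and uses a very undemanding measure of success.

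\begin{defn}[Mean subspace fidelity]
Let $\cF(T)$ be the largest entanglement fidelity of $\mathcal D\circ\cM|_T$ over decoders $\mathcal D$, for a maximally entangled input and in the squared convention. Let $S=(\mathbb C^d)^{\otimes t}$ and fix any orthonormal basis in each factor. Then
\[
\Fbar_k=\Ex\,\cF(T^1\otimes\cdots\otimes T^t),
\]
where the $T^a$ are spanned by independent, uniformly random $k$-element subsets of these bases.
\end{defn}

The decoder here may act jointly and may depend on all $t$ subspaces. Sending $t$ $\alpha$-dits with total error $\eps$ implies $\Fbar_{k_\alpha(d)}\geq1-\eps/2$, by~\cite[Lemma 3]{HP}.

\begin{thrm}[Sharp $\alpha$-bit threshold]\label{thm:main}
Let $\cN$ be a finite-dimensional channel and let $0<\alpha\leq1$.
\begin{enumerate}
\item[(a)] If $0<s<\cQ_\alpha(\cN)$, there is $c>0$ such that, for all large $n$ and $d=\lceil2^{ns}\rceil$, some code on $\mathbb C^d$ for $n$ uses of $\cN$ is $k_\alpha(d)$-extracting with error $2^{-cn}$.
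\item[(b)] If $s>\cQ_\alpha(\cN)$, there are $c>0$, $n_*$ and $d_*$ such that, for $n\geq n_*$, $d\geq d_*$ and $t=\lceil ns/\log d\rceil$, every code on $(\mathbb C^d)^{\otimes t}$ for $n$ uses of $\cN$ has $\Fbar_{k_\alpha(d)}\leq2^{-cn}$.
\item[(c)] Both statements hold for entanglement-assisted codes, with $I(\cN)/(1+\alpha)$ in place of $\cQ_\alpha(\cN)$.
\end{enumerate}
\end{thrm}

Part (a) uses no shared randomness. Part (b) is uniform over bases and codes, so by averaging it also holds for Haar-random subspaces $T^a$ and in the presence of unlimited shared randomness.

\begin{cor}\label{cor:equal}
Let $0<\alpha\leq1$. For each of correction, weak identification, strong identification and extraction, consider the rates $s$ at which the task is possible with vanishing error for $d=\lceil2^{ns}\rceil$ and $k=k_\alpha(d)$. In all four cases their supremum is $\cQ_\alpha(\cN)$.
\end{cor}
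\begin{proof}
Extraction implies the other tasks, and each task implies correction by Theorem~\ref{thm:weak}. Apply Theorem~\ref{thm:main} with $t=1$.
\end{proof}

Now add a noiseless side channel $\Id_C$ of any size. On its own it supports $dk$ of order $d_C^2$, as we confirm in Section~\ref{sec:examples}. We therefore measure the contribution of $\cN^{\otimes n}$ by $\log(dk)-2\log d_C$.

\begin{thrm}[Amortised threshold]\label{thm:amortised}
Consider codes on a single system $\mathbb C^d$ for $\cN^{\otimes n}\otimes\Id_C$, subject to
\begin{align}\label{eq:amrate}
\log(dk)-2\log d_C\geq ns.
\end{align}
\begin{enumerate}
\item[(a)] Let $k=k(d)$ be positive integers with $k(d)/d\to0$, and let $s<I(\cN)$. There is $c>0$ such that, for all large $n$ and all $d$ large enough in terms of $n$, there are $d_C$ satisfying (\ref{eq:amrate}) and a $k$-extracting code with error $2^{-cn}$.
\item[(b)] Let $s>I(\cN)$. There is $c>0$ such that, for all large $n$ and all $d_C$ and $k\leq d$ satisfying (\ref{eq:amrate}), every code has $\Fbar_k^{\,2}\leq1/k+2^{-cn}$.
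\end{enumerate}
\end{thrm}

For $k=k_\alpha(d)$, the left side of (\ref{eq:amrate}) is $1+\alpha$ times the number of amortised $\alpha$-bits as counted in~\cite{HP}, up to one bit. Footnote 3 of~\cite{HP} asks about sublinear $k(d)$ that outgrows every $d^\alpha$ with $\alpha<1$, such as $d/\log d$. There the corresponding count is half the left side of (\ref{eq:amrate}). With that normalisation, the amortised capacity is $I(\cN)/2$.

Before giving the proofs, we indicate where (\ref{eq:capacity}) comes from. Alice embeds $S$ in $A^n\otimes F$ and discards $F$. A typical embedding works for one subspace if $k\,d_F2^{nH(E)}\ll2^{nH(B)}$. We shall show that it works for all subspaces once $d\ll d_F2^{nH(A)}$, which is barely more than is needed for the embedding to exist. Eliminating $d_F\geq1$ leaves
\[
\log k<nI_c,\qquad\log(dk)<nI.
\]
The converse recovers these two inequalities, up to a small loss in rate and for a common input state, from any code whose fidelity is not exponentially small.

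\section{Achievability without shared randomness}\label{sec:ach}

\subsection{Concentration in the presence of a reference}

In Milman's form, Dvoretzky's theorem says that a Lipschitz function on a sphere is nearly constant on a random subspace (see~\cite{AS}). We need the same conclusion for states entangled with a reference of any size. In this subsection $O(\cdot)$ hides only universal constants, and
\[
\Delta(x)=\sqrt{x\ln(e/x)},
\]
which is increasing on $(0,1]$.

\begin{thrm}[Dvoretzky's theorem with a reference]\label{thm:dvoretzky}
Let $\hat A$ have dimension $\hat d\geq d$, and let $J:\mathbb C^d\to\hat A$ be a Haar-random isometry. Let $f$ be a real $1$-Lipschitz function on the unit sphere of $\hat A\otimes R$ that is invariant under unitaries on $R$. Then
\[
\Ex\sup_\phi\big[f(J\phi)-\Ex f(J\phi)\big]=O\big(\Delta(d/\hat d)\big),
\]
where the supremum is over all unit vectors $\phi\in\mathbb C^d\otimes R$.
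\end{thrm}

Think of an adversary who chooses $\phi$ after seeing $J$. Her first $j$ Schmidt vectors carry only about $jd$ nats of information about $J$, while the $j$th has weight at most $1/j$. These two effects balance at every $j$. Bounding the bias of an adaptive choice by its information content is a familiar idea~\cite{RZ}, and the sequential coupling used below goes back to Marton and Talagrand~\cite{Marton,Talagrand}.

Let $\nu$ be the centred complex Gaussian law on $\hat A$ with covariance $\one/\hat d$, and let $\Gamma$ be a matrix with $d$ independent columns of law $\nu$. We use three standard facts.
\begin{enumerate}
\item[(G1)] The polar factor $J$ of $\Gamma$ is Haar distributed, and $\Ex\|\Gamma-J\|^2=O(d/\hat d)$ by the usual bounds on extreme singular values~\cite{AS}. In particular $\Ex\|\Gamma\|=O(1)$.
\item[(G2)] If $g_1,\dots,g_N$ are $1$-Lipschitz functions of $\Gamma$ for $\|\cdot\|_2$, Gaussian concentration~\cite{AS} gives $\Ex\max_i(g_i-\Ex g_i)\leq(\ln N/\hat d)^{1/2}$.
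\item[(G3)] A vector $x$ with law $\nu'$ can be coupled to $g\sim\nu$ so that $\Ex\|x-g\|^2\leq\KL(\nu'\|\nu)/\hat d$, where $\KL$ is relative entropy in nats~\cite{Talagrand}.
\end{enumerate}

\begin{proof}
Put $\eps=(d/\hat d)^{1/2}$ and $k=\min(d,d_R)$, and view bipartite vectors as matrices. Up to a unitary on $R$ we have $\phi=Ua$. Here $U$ is a $d\times k$ isometry with columns $u_i$, and $a$ is diagonal with $a_1\geq\dots\geq a_k\geq0$ and $\sum_i a_i^2=1$. Extend $f$ to a $1$-Lipschitz function on the whole space. By (G1), replacing $J$ by $\Gamma$ costs $O(\eps)$. It thus suffices to bound $\Ex\sup_a\Xi_a$, where
\[
\Xi_a=\max_Uf(\Gamma Ua)-\Ex f(Ga)
\]
and $G$ has $k$ independent columns of law $\nu$. We first fix $a$, and let $U=U(\Gamma)$ be a measurable maximiser.

\emph{Blurring the maximiser.} Let $Z$ be an independent $d\times k$ matrix of independent complex Gaussians with variance $1/d$. Apply the Gram--Schmidt process to the columns $y_i$ of $Y=U+\eps Z$, obtaining an isometry $Q$ with columns $q_i$. With $\theta=\eps\|Z\|$, we claim that
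\begin{align}\label{eq:GS}
\|q_i-u_i\|\leq6\theta\quad\text{for every }i.
\end{align}
This is trivial if $\theta\geq1/2$. Otherwise let $P$ project onto the span of $y_1,\dots,y_{i-1}$. A unit vector in this span equals $Yx$ with $x$ supported on the first $i-1$ coordinates and $\|x\|\leq2$. Since $|\langle u_i,Yx\rangle|=\eps|\langle u_i,Zx\rangle|\leq2\theta$, we get $\|Pu_i\|\leq2\theta$. Hence $\|P^\perp y_i-u_i\|\leq3\theta$, and normalising $P^\perp y_i$ at most doubles this distance. From (\ref{eq:GS}) and (G1),
\begin{align}\label{eq:blur}
\Ex|f(\Gamma Ua)-f(\Gamma Qa)|\leq6\eps\,\Ex\|\Gamma\|\,\Ex\|Z\|=O(\eps).
\end{align}

\emph{Counting information.} Let $x_i=\Gamma q_i$ and $\lambda=\ln(1+\eps^{-2})$. Compare the law of $(\Gamma,y_1,\dots,y_j)$ with the law in which the $y_i$ are independent of $\Gamma$ and have independent centred complex Gaussian entries of variance $(1+\eps^2)/d$. Conditionally on $\Gamma$, both laws are Gaussian. As $\|u_i\|=1$, their relative entropy is exactly $jd\lambda$. The vectors $q_1,\dots,q_j$ depend only on $y_1,\dots,y_j$. Under the second law they are orthonormal and independent of $\Gamma$, so $(x_1,\dots,x_j)$ would have law $\nu^{\otimes j}$. Data processing and the chain rule give
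\begin{align}\label{eq:budget}
\sum_{i\leq j}\kappa_i\leq jd\lambda\quad\text{for all }j\leq k,\qquad\text{where }\kappa_i=\Ex\KL\big(\operatorname{law}(x_i\mid x_1,\dots,x_{i-1})\,\big\|\,\nu\big).
\end{align}

\emph{Coupling.} Generate pairs $(x_i,g_i)$ in order, each time using (G3) to couple the conditional law of $x_i$ with $\nu$. The $x_i$ then have the correct joint law, the $g_i$ are independent with law $\nu$, and $\Ex\|x_i-g_i\|^2\leq\kappa_i/\hat d$. Set $a_{k+1}=0$. Summation by parts and (\ref{eq:budget}) give
\[
\Ex\sum_ia_i^2\|x_i-g_i\|^2\leq\frac1{\hat d}\sum_j(a_j^2-a_{j+1}^2)\,jd\lambda=\eps^2\lambda.
\]
Hence $\Ex f(\Gamma Qa)\leq\Ex f(Ga)+\eps\sqrt\lambda$. With (\ref{eq:blur}), this shows that $\Ex\,\Xi_a=O(\Delta(d/\hat d))$ for each $a$.

\emph{Varying the spectrum.} The possible $a$ have an $\eps$-net of size at most $(3/\eps)^d$. Each $\Xi_a$ is $1$-Lipschitz in $\Gamma$, so by (G2) maximising over the net adds at most $\eps\sqrt{\ln(3/\eps)}$. Finally $|\Xi_a-\Xi_{a'}|\leq(\|\Gamma\|+\Ex\|G\|)\|a-a'\|_2$, so passing from the net to all $a$ adds $O(\eps)$.
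\end{proof}

Combining this theorem with the standard second-moment decoupling estimate, as used in~\cite{HP}, gives a one-shot code.

\begin{lemma}[A fixed forgetful embedding]\label{lem:oneshot}
Let $V:\hat A\to\hat B\otimes\hat E$ be an isometry and $\omega=VV^\dagger/\hat d$. Let $\Pi_B$ and $\Pi_E$ be projectors on $\hat B$ and $\hat E$, each of weight at least $1-\eta$ in $\omega$. Put $r=\operatorname{rank}\Pi_E$ and $\mu_B=\|\Pi_B\omega^{\hat B}\Pi_B\|$. For any $d\leq\hat d$ and $K\geq1$ there is an isometry $J:\mathbb C^d\to\hat A$ such that $VJ$ is $K$-forgetful with environment state $\omega^{\hat E}$ and error
\[
O\Big(\sqrt{Kr\mu_B}+\sqrt\eta+\Delta(d/\hat d)\Big).
\]
\end{lemma}
\begin{proof}
The function $f(x)=\frac14\|(Vx)^{\hat ER}-\omega^{\hat E}\otimes x^R\|_1$, with $d_R=K$, satisfies the hypotheses of Theorem~\ref{thm:dvoretzky}. We therefore need only bound $\Ex f(J\phi)$ for fixed $\phi$.

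Let $y=VJ\phi$ and $z=\Pi_B\Pi_EV\Gamma\phi$. By (G1), $\Ex\|y-z\|^2=O(\eta+d/\hat d)$. Since $\Ex\|z\|^2\leq1$, it follows that $\Ex\|y^{\hat ER}-z^{\hat ER}\|_1=O((\eta+d/\hat d)^{1/2})$. Also $\Ex\, y^{\hat ER}=\omega^{\hat E}\otimes\phi^R$, so
\[
4\,\Ex f(J\phi)\leq\Ex\big\|z^{\hat ER}-\Ex z^{\hat ER}\big\|_1+O\big((\eta+d/\hat d)^{1/2}\big).
\]
In the Schmidt basis of $\phi$ we have $z=\sum_ia_i\,\xi_i\otimes\ket i$, where the $\xi_i$ are independent Gaussian vectors with covariance $\tilde\omega=\Pi_B\Pi_E\,\omega\,\Pi_B\Pi_E$. Wick's formula gives, for all $i$ and $j$,
\[
\Ex\big\|\Tr_{\hat B}\ket{\xi_i}\!\bra{\xi_j}-\delta_{ij}\tilde\omega^{\hat E}\big\|_2^2=\Tr\big[(\tilde\omega^{\hat B})^2\big]\leq\mu_B.
\]
Thus $\Ex\|z^{\hat ER}-\Ex z^{\hat ER}\|_2^2\leq\mu_B$. This operator has rank at most $Kr$, so its expected trace norm is at most $\sqrt{Kr\mu_B}$.
\end{proof}

\subsection{Achievability of the three capacities}

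The encoder has the same architecture as those in~\cite{HW,HP}. The point of the next lemma is that its constants do not depend on $d$, $k$ or $d_C$.

\begin{lemma}\label{lem:ach}
Fix $\cN$, an input $\rho$ and $\delta>0$, and write $I=I(\rho,\cN)$ and $I_c=I_c(\rho,\cN)$. There is $c>0$ such that the following holds for all large $n$. Whenever
\begin{align}\label{eq:region}
\log k\leq\log d_C+n(I_c-8\delta),\qquad\log(dk)\leq2\log d_C+n(I-8\delta),
\end{align}
some code on $\mathbb C^d$ for $\cN^{\otimes n}\otimes\Id_C$ is $k$-extracting with error $2^{-cn}$.
\end{lemma}
\begin{proof}
Let $A_*\subseteq A^n$ be the most probable type subspace of $\rho^{\otimes n}$, in an eigenbasis of $\rho$. Its maximally mixed state is at most $(n+1)^{d_A}\rho^{\otimes n}$, and its dimension is at least $2^{n(H(A)-\delta)}$ for large $n$. Set
\[
\hat A=A_*CF,\quad\hat B=B^nC,\quad\hat E=E^nF,\qquad d_F=\left\lceil\frac{d\,2^{-n(H(A)-2\delta)}}{d_C}\right\rceil,\qquad K=\lceil2^{3n\delta}k\rceil.
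\]
Then $d/\hat d\leq2^{-n\delta}$. Let $V$ be the restriction of $U_\cN^{\otimes n}\otimes\one^{CF}$ to $\hat A$. Let $\Pi_B$ and $\Pi_E$ be the entropy-typical projectors of $\cN(\rho)^{\otimes n}$ and $\cN^c(\rho)^{\otimes n}$ with slack $\delta/2$, extended by the identity on $C$ and $F$. In the notation of Lemma~\ref{lem:oneshot}, Hoeffding's inequality makes $\eta$ exponentially small. For large $n$ we also have
\[
r\leq d_F2^{n(H(E)+\delta)},\qquad\mu_B\leq\frac{2^{-n(H(B)-\delta)}}{d_C},\qquad\mu:=\|\Pi_E\omega^{\hat E}\Pi_E\|\leq\frac{2^{-n(H(E)-\delta)}}{d_F}.
\]
Using $\lceil x\rceil\leq1+x$ and (\ref{eq:region}),
\[
2Kr\mu_B\leq4\cdot2^{5n\delta}\left(\frac{k\,2^{-nI_c}}{d_C}+\frac{dk\,2^{-n(I-2\delta)}}{d_C^2}\right)\leq8\cdot2^{-n\delta}.
\]
Lemma~\ref{lem:oneshot} gives $J$ for which $VJ$ is $2K$-forgetful with exponentially small error. Alice applies $J$ and discards $F$. Since $kr\mu/K\leq2^{-n\delta}$, Theorem~\ref{thm:extract} applies with exponentially small $\eps$.
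\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $b$ and $\rho$ with $I(\rho,\cN^{\otimes b})>(1+\alpha)bs$ and $I_c(\rho,\cN^{\otimes b})>\alpha bs$. Apply Lemma~\ref{lem:ach} to $\lfloor n/b\rfloor$ uses of $\cN^{\otimes b}$, with $d_C=1$ and $\delta$ small. Condition (\ref{eq:region}) holds for large $n$ because $k_\alpha(d)\leq2d^\alpha$.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}(c)]
Choose $q$ with $(1+\alpha)s<2q<I(\cN)$. By the entanglement-assisted coding theorem~\cite{BSST}, a fixed block code turns $\cN$ into a classical memoryless channel with capacity above $2q$ per use of $\cN$. A classical outer code makes the maximal error exponentially small at rate $2q$. Teleportation then simulates $\lfloor nq\rfloor$ noiseless qubit channels with exponentially small diamond-norm error. Apply Lemma~\ref{lem:ach} to these, with $I=2$, $I_c=1$ and $d_C=1$. Its conditions hold because $(1+\alpha)s<2q$, which also implies $\alpha s<q$.
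\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amortised}(a)]
Let $\rho$ attain $I(\cN)$, choose $\delta>0$ with $s<I(\cN)-8\delta$, and put $d_C=\lfloor\sqrt{dk}\,2^{-ns/2}\rfloor$. For large $d$ we have $d_C\geq1$, so that
\[
ns\leq\log(dk)-2\log d_C\leq ns+2.
\]
This gives (\ref{eq:amrate}) and, for large $n$, the second condition in (\ref{eq:region}). It also gives $\log k-\log d_C\leq ns/2+1-\frac12\log(d/k)$, which tends to $-\infty$ as $d\to\infty$. The first condition follows.
\end{proof}

\section{Optimality at exponentially small fidelity}\label{sec:opt}

\subsection{From many decoders to one test}

The converse in~\cite{HP} uses the fact that all subspaces leave the environment in nearly the same state. At low fidelity this is no longer true. We show instead that the environment states of slightly smaller subspaces overlap on average, and that this is enough.

\begin{defn}[Test value]
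For a channel $\cM$ from $S$ to $B$, let
\[
\gamma(d_0,\ell_0)=\max\ \Tr\big[\Lambda\,(\Id_R\otimes\cM)(\ket\Phi\!\bra\Phi)\big].
\]
Here $d_R=d_0$, the unit vector $\Phi\in R\otimes S$ has $\Phi^R=\one/d_0$, and the test $0\leq\Lambda\leq\one$ on $RB$ satisfies $\Tr_R\Lambda\leq\one/\ell_0$.
\end{defn}

Let $V$ be a Stinespring isometry of $\cM$, and fix an orthonormal basis $\{\ket e\}$ of $E$. For a subspace $T$, define $M_T:T\otimes E\to B$ and a positive operator $X_T$ on $E$ by
\[
M_T(\psi\otimes\ket e)=(\one\otimes\bra e)V\psi,\qquad X_T=\frac{\Tr_T|M_T|}{\dim T},
\]
where $|M|=(M^\dagger M)^{1/2}$. The number $\|X_T\|_2^2$ is the fidelity of the transpose-channel decoder~\cite{ZHLJ}, so part (i) below is the Barnum--Knill bound~\cite{BK}. The test in part (iii) applies a decoder controlled on the reference, as in the $\alpha$-bit dense coding protocol of~\cite{HP}.

\begin{lemma}\label{lem:X}
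The operators $X_T$ have the following properties.
\begin{enumerate}
\item[(i)] $\cF(T)\leq\|X_T\|_2$.
\item[(ii)] If $T'\subseteq T$ is a random subspace of fixed dimension and $\Ex P_{T'}$ is proportional to $P_T$, then $X_T\leq\Ex X_{T'}$.
\item[(iii)] If $T_1,\dots,T_N$ are mutually orthogonal and have dimension $\ell$, then $\big\|\frac1N\sum_jX_{T_j}\big\|_2^2\leq\gamma(N\ell,\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $k=\dim T$. A decoder with Stinespring isometry $U:B\to T\otimes E'$ has fidelity $\|\Tr_T(UM_T)\|_2^2/k^2$. Take $Y:E\to E'$ with $\|Y\|_2=1$ and put $Y_1=\one^T\otimes|Y|$. Both $|M_T|^2$ and $Y_1^2$ have trace $k$. H\"older's inequality gives
\[
\big|\Tr(\one\otimes Y^\dagger)UM_T\big|\leq\big\||M_T|Y_1\big\|_1\leq\big\||M_T|^{1/2}\big\|_4\,\big\||M_T|^{1/2}Y_1^{1/2}\big\|_2\,\big\|Y_1^{1/2}\big\|_4=k\big(\Tr X_T|Y|\big)^{1/2}.
\]
This is at most $k\|X_T\|_2^{1/2}$. Now maximise over $Y$.

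(ii) We have $(P_{T'}|M_T|P_{T'})^2\leq P_{T'}|M_T|^2P_{T'}=|M_{T'}|^2$. The square root is operator monotone, so $P_{T'}|M_T|P_{T'}\leq|M_{T'}|$. Take the partial trace, divide by $\dim T'$ and average.

(iii) Let $M_{T_j}=W_j|M_{T_j}|$ be polar decompositions, let $\{\ket{j,i}\}_i$ be an orthonormal basis of $T_j$, and put $d_0=N\ell$. Define $\mathsf W:E\to R\otimes B$ by
\[
\mathsf W\ket e=\frac1{\sqrt{d_0}}\sum_{j,i}\ket{j,i}^R\otimes W_j(\ket{j,i}\otimes\ket e),
\]
and define $\mathsf M$ in the same way with $M_{T_j}$ in place of $W_j$. Then $\mathsf M\mathsf M^\dagger$ is the output of $\cM$ on the maximally entangled state of $\bigoplus_jT_j$. Moreover,
\[
\mathsf W^\dagger\mathsf W=\frac1{d_0}\sum_j\Tr_{T_j}W_j^\dagger W_j\leq\one,\qquad
\Tr_R\mathsf W\mathsf W^\dagger=\frac1{d_0}\sum_jW_jW_j^\dagger\leq\frac\one\ell,\qquad
\mathsf W^\dagger\mathsf M=\frac1N\sum_jX_{T_j}.
\]
So $\Lambda=\mathsf W\mathsf W^\dagger$ is an allowed test, and it accepts with probability $\|\mathsf W^\dagger\mathsf M\|_2^2$.
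\end{proof}

\begin{thrm}[One-shot converse]\label{thm:oneshot}
Let $\cM$ be any channel on $(\mathbb C^d)^{\otimes t}$. For integers $2\leq m\leq k\leq d$, put $\ell=\lfloor k/m\rfloor$ and $N=\lfloor d/\ell\rfloor$. Then
\begin{align}\label{eq:oneshot}
\Fbar_k^{\,2}\leq\sum_{w=0}^t\binom tw m^{-w}\,\gamma\big(N^{t-w}\ell^t,\ \ell^t\big).
\end{align}
In particular, $\Fbar_k^{\,2}\leq\gamma(N\ell,\ell)+1/m$ when $t=1$.
\end{thrm}
\begin{proof}
Order the basis of each factor uniformly at random and independently. In factor $a$, let $T^a$ be spanned by the first $k$ vectors, and let $T^a_1,\dots,T^a_N$ be spanned by consecutive groups of $\ell$ vectors. Note that $N\geq m$ and that the first $m$ groups lie in $T^a$. Put $T=\bigotimes_aT^a$. For $\mathbf j\in[N]^t$, write $X_{\mathbf j}$ for the operator associated with $\bigotimes_aT^a_{j_a}$.

Conditionally on $T$, Lemma~\ref{lem:X}(ii) applies to each $\mathbf j\in[m]^t$. The $2$-norm is monotone on positive operators, so part (i) and convexity give
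\begin{align}\label{eq:split}
\Fbar_k^{\,2}\leq\Ex\|X_T\|_2^2\leq\Ex\Big\|m^{-t}\sum_{\mathbf j\in[m]^t}X_{\mathbf j}\Big\|_2^2.
\end{align}
By symmetry, $\Ex\Tr X_{\mathbf j}X_{\mathbf j'}$ depends only on the set $\mathcal A\subseteq[t]$ of positions at which $\mathbf j,\mathbf j'\in[N]^t$ agree. Call this nonnegative number $c_{\mathcal A}$. The right side of (\ref{eq:split}) equals
\[
\sum_{\mathcal A}m^{-|\mathcal A|}(1-1/m)^{t-|\mathcal A|}c_{\mathcal A}.
\]

Fix $\mathcal A$ of size $w$, and let $\bar X$ be the average of $X_{\mathbf j}$ over the $N^{t-w}$ indices $\mathbf j\in[N]^t$ that equal $1$ on $\mathcal A$. Expand $\|\bar X\|_2^2$ and keep only the pairs that disagree everywhere outside $\mathcal A$. With Lemma~\ref{lem:X}(iii), this gives
\[
(1-1/m)^{t-w}c_{\mathcal A}\leq(1-1/N)^{t-w}c_{\mathcal A}\leq\Ex\|\bar X\|_2^2\leq\gamma(N^{t-w}\ell^t,\ell^t).
\]
Summing over $\mathcal A$ proves (\ref{eq:oneshot}).
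\end{proof}

\subsection{Amplifying the test}

The next lemma adapts the blowing-up argument of Beigi and Tomamichel~\cite{BT}. The ideas of projecting back onto the range of the Stinespring isometry, and of approximating that projection by a low-degree polynomial, are theirs. We must also keep the reference nearly maximally mixed, so that one state satisfies both constraints in (\ref{eq:capacity}). We write $I(R\rangle B)=H(B)-H(RB)$.

\begin{lemma}[Blowing up with two constraints]\label{lem:blowup}
For every $\cN$ and $\delta>0$ there is $c>0$ such that the following holds for all large $n$. If a code for $n$ uses of $\cN$ has $\gamma(d_0,\ell_0)\geq2^{-cn}$, then some state on $RA^n$, possibly mixed, has an output satisfying
\[
I(R\rangle B^n)\geq\log\ell_0-n\delta,\qquad I(R;B^n)\geq\log(d_0\ell_0)-n\delta.
\]
\end{lemma}
\begin{proof}
Let $h$ be the binary entropy, and choose $0<\beta<1/2$ with $h(\beta)+2\beta\log d_B\leq\delta/9$.

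\emph{The polynomial.} We recall a standard construction~\cite{BCWZ}. Let $0<\theta<\beta/2$, $a=\lceil\theta n\rceil$ and $b=\lfloor\beta n/2\rfloor$. With $\mathrm{Ch}_b$ the Chebyshev polynomial, put
\[
p(x)=\frac{\mathrm{Ch}_b\big(\frac{n+a-2x}{n-a}\big)}{\mathrm{Ch}_b\big(\frac{n+a}{n-a}\big)}\,\prod_{j=1}^a\Big(1-\frac xj\Big).
\]
Then $p(0)=1$ and $|p(j)|\leq2\binom na e^{-2b\sqrt\theta}$ for $j=1,\dots,n$. Since $h(\theta)=o(\sqrt\theta)$, we can fix $\theta$ and $0<c\leq\delta/24$ so that, for large $n$, this bound is at most $2^{-2cn}$ and $\deg p\leq\beta n$.

Let $\Pi=(U_\cN U_\cN^\dagger)^{\otimes n}$ and $\tilde\Pi=p\big(\sum_i(\one-U_\cN U_\cN^\dagger)_i\big)$. Then $\|\tilde\Pi-\Pi\|\leq2^{-2cn}$ and $\|\tilde\Pi\|\leq1$, and $\tilde\Pi$ is a sum of terms acting on at most $\beta n$ sites. Expanding in the generalised Pauli basis of $B^n$ gives
\[
\tilde\Pi=\sum_{j=1}^LO_j\otimes Y_j,\qquad\log L\leq n\big(h(\beta)+2\beta\log d_B\big)\leq n\delta/9.
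\]
The $O_j$ are unitary, and $Y_j=d_B^{-n}\Tr_{B^n}(O_j^\dagger\tilde\Pi)$ is a contraction on $E^n$.

\emph{The new input.} Let $\Phi$ and $\Lambda$ attain $g=\gamma(d_0,\ell_0)$. Purify the encoder with a system $F$, and let $\psi\in RB^nE^nF$ be the resulting output. Thus $\Pi\psi=\psi$, $\psi^R=\one/d_0$ and $\langle\psi,\Lambda\psi\rangle=g$. Let $Z$ be the spectral projector of $(\Lambda\psi)^R$ for eigenvalues at most $4/(g^2d_0)$. The rank of $Z^\perp$ is at most $g^2d_0/4$, so $\|Z^\perp\psi\|\leq g/2$. Consequently
\[
\|\Pi Z\Lambda\psi\|\geq|\langle\psi,Z\Lambda\psi\rangle|\geq g/2.
\]
Let $\xi$ be the normalisation of $\Pi Z\Lambda\psi$. It lies in the range of $\Pi$, so $\xi^{RB^n}$ is the output of a state on $RA^n$. As $\Pi$ does not act on $R$, we have $\xi^R\leq(4/g^2)(Z\Lambda\psi)^R\leq16\cdot\one/(g^4d_0)$. Hence
\begin{align}\label{eq:HR}
H(R)_\xi\geq\log d_0-4cn-4.
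\end{align}

\emph{The new test.} Let $\Omega=\sum_jO_jZ\Lambda ZO_j^\dagger$, and let $\Theta$ be its spectral projector for eigenvalues above $u=2^{-4cn}/L^2$. Since $\Theta\leq\Omega/u$ and $\Tr_RZ\Lambda Z\leq\Tr_R\Lambda$,
\[
\Tr_R\Theta\leq\one/\ell_1,\qquad\text{where }\ell_1=\ell_0\,2^{-4cn}/L^3.
\]
For each $j$ we have $\|\Theta^\perp O_jZ\Lambda^{1/2}\|^2\leq\|\Theta^\perp\Omega\Theta^\perp\|\leq u$. Replacing $\Pi$ by $\tilde\Pi$ therefore gives
\[
\|\Theta^\perp\xi\|\leq\frac2g\big(2^{-2cn}+L\sqrt u\big)\leq4\cdot2^{-cn}.
\]

\emph{The entropies.} The relative entropy of $\xi^{RB^n}$ with respect to $(\one/d_0)\otimes\xi^{B^n}$ is $x=\log d_0+I(R\rangle B^n)_\xi$. The test $\Theta$ accepts the latter state with probability at most $1/(d_0\ell_1)$, so data processing gives
\[
(1-16\cdot2^{-2cn})\log(d_0\ell_1)\leq x+1.
\]
Now $I(R;B^n)=H(R)+I(R\rangle B^n)$ is at most $2n\log d_B$, so (\ref{eq:HR}) implies $x\leq2n\log d_B+4cn+4$. For large $n$, uniformly in $d_0$ and $\ell_0$, it follows that $\log(d_0\ell_1)\leq x+2$. That is,
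\[
I(R\rangle B^n)_\xi\geq\log\ell_0-3\log L-4cn-2.
\]
Adding (\ref{eq:HR}) bounds $I(R;B^n)_\xi$. Both claims follow, since $3\log L+8cn+6\leq n\delta$ for large $n$.
\end{proof}

The state just constructed may be mixed, whereas (\ref{eq:capacity}) refers to purified inputs. Giving the purifying system to the reference can lower the coherent information, so one more step is needed.

\begin{lemma}[Mixed inputs do not help]\label{lem:mixed}
For any state on $RA$ and $0<\alpha\leq1$, the output of $\cN$ satisfies
\[
\min\left(\frac{I(R;B)}{1+\alpha},\ \frac{I(R\rangle B)}\alpha\right)\leq\cQ_\alpha(\cN).
\]
\end{lemma}
\begin{proof}
Decompose the state into pure states with probabilities $p_x$ and marginals $\rho_x$ on $A$. Let $\chi$ be the Holevo information of $\{p_x,\cN(\rho_x)\}$. Giving the label $x$ to $R$, or to $B$, shows respectively that
\[
I(R;B)\leq\chi+\sum_xp_xI(\rho_x,\cN),\qquad I(R\rangle B)\leq\sum_xp_xI_c(\rho_x,\cN).
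\]
The Holevo--Schumacher--Westmoreland theorem~\cite{Wilde} gives codes of length $b\to\infty$ for $x\mapsto\cN(\rho_x)$ with vanishing error and $2^{b\chi+o(b)}$ codewords, whose empirical distributions tend uniformly to $p$. Let $\bar\rho$ be the uniform mixture of the corresponding product inputs. Let $\chi_A$, $\chi_B$ and $\chi_E$ be the Holevo informations of this ensemble on $A^b$, $B^b$ and $E^b$. Fano's inequality gives $\chi_B\geq b\chi-o(b)$, while $\chi_E\leq\chi_A\leq b\chi+o(b)$. Hence
\begin{align*}
I_c(\bar\rho,\cN^{\otimes b})&=b\sum_xp_xI_c(\rho_x,\cN)+\chi_B-\chi_E+o(b)\geq b\,I(R\rangle B)-o(b),\\
I(\bar\rho,\cN^{\otimes b})&=b\sum_xp_xI(\rho_x,\cN)+\chi_A+\chi_B-\chi_E+o(b)\geq b\,I(R;B)-o(b).
\end{align*}
Insert $\bar\rho$ in (\ref{eq:capacity}) and let $b\to\infty$.
\end{proof}

\subsection{Optimality of the three capacities}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
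Choose $0<\tau<\alpha/2$ and $\delta>0$ so small that
\begin{align}\label{eq:gap}
\min\left(\frac{(1+\alpha-4\tau)s-\delta}{1+\alpha},\ \frac{(\alpha-2\tau)s-\delta}\alpha\right)>\cQ_\alpha(\cN).
\end{align}
Apply Theorem~\ref{thm:oneshot} with $k=k_\alpha(d)\geq d^\alpha$ and $m=\lceil d^\tau\rceil$. For large $d$ we have $\ell\geq d^{\alpha-2\tau}$ and $N\ell\geq d/2\geq d^{1-\tau}$. Consider a term with $w\leq\tau t$, and put $d_0=N^{t-w}\ell^t$ and $\ell_0=\ell^t$. Then $d_0\geq(N\ell)^{t-w}\geq d^{(1-2\tau)t}$. Since $t\log d\geq ns$,
\begin{align}\label{eq:sizes}
\log\ell_0\geq(\alpha-2\tau)ns,\qquad\log(d_0\ell_0)\geq(1+\alpha-4\tau)ns.
\end{align}
Let $c_1$ be the constant of Lemma~\ref{lem:blowup}. If $\gamma(d_0,\ell_0)\geq2^{-c_1n}$, then by (\ref{eq:gap}) and (\ref{eq:sizes}) that lemma produces a state contradicting Lemma~\ref{lem:mixed} for $\cN^{\otimes n}$, because $\cQ_\alpha(\cN^{\otimes n})\leq n\cQ_\alpha(\cN)$. Thus $\gamma<2^{-c_1n}$ in all these terms. In the terms with $w>\tau t$ we use $\gamma\leq1$ and $m^{-w}\leq2^{-\tau^2ns}$. Altogether,
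\begin{align}\label{eq:final}
\Fbar_k^{\,2}\leq2^t\big(2^{-c_1n}+2^{-\tau^2ns}\big).
\end{align}
Since $t\leq1+ns/\log d_*$, this is exponentially small once $d_*$ is large enough.
\end{proof}

For the assisted capacities we use the sandwiched R\'enyi divergence $\tilde D_\beta$ with $\beta>1$, and the quantity
\[
\tilde I_\beta(\cN)=\max_{\rho^{RA}}\min_{\sigma^B}\tilde D_\beta\big(\cN(\rho^{RA})\,\big\|\,\rho^R\otimes\sigma^B\big).
\]
Gupta and Wilde~\cite{GW}, building on~\cite{DJKR}, show that $\tilde I_\beta$ is additive under tensor products of channels and tends to $I(\cN)$ as $\beta\downarrow1$. Also $\tilde I_\beta(\Id_C)\leq2\log d_C$, because $\rho^{RC}\leq d_C\,\rho^R\otimes\one^C$.

Consider an entanglement-assisted code for $\cN^{\otimes n}\otimes\Id_C$, with Bob's share called $B'$. On the input $\Phi$, the systems $R$ and $B'$ are in a product state. Taking $RB'$ as the reference, we see that the output has divergence at most $n\tilde I_\beta(\cN)+2\log d_C$ from some state $(\one^R/d_0)\otimes\sigma^{B'B^nC}$. An allowed test accepts the latter with probability at most $1/(d_0\ell_0)$. Data processing for $\tilde D_\beta$ therefore gives
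\begin{align}\label{eq:renyi}
\gamma(d_0,\ell_0)\leq\left(\frac{2^{n\tilde I_\beta(\cN)}\,d_C^2}{d_0\ell_0}\right)^{(\beta-1)/\beta}.
\end{align}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}(c)]
Choose $0<\tau<\alpha/2$ and $\beta>1$ with $(1+\alpha-4\tau)s>\tilde I_\beta(\cN)$, and repeat the preceding proof. The values of $\gamma$ with $w\leq\tau t$ are now exponentially small by (\ref{eq:sizes}) and (\ref{eq:renyi}) with $d_C=1$. So (\ref{eq:final}) holds for some $c_1>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amortised}(b)]
We may assume $k\geq2$. Choose $\beta>1$ with $2\delta:=s-\tilde I_\beta(\cN)>0$. Apply Theorem~\ref{thm:oneshot} with $t=1$ and $m=\min(k,\lceil2^{n\delta}\rceil)$. Since $N\ell^2\geq dk/(4m)$, equations (\ref{eq:amrate}) and (\ref{eq:renyi}) give
\[
\Fbar_k^{\,2}\leq\frac1k+2^{-n\delta}+\big(8\cdot2^{-n\delta}\big)^{(\beta-1)/\beta}.\qedhere
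\]
\end{proof}

\section{Thresholds for example channels}\label{sec:examples}

\subsection{Noiseless channel}

Take $\cN$ to be the trivial channel, so that only $\Id_C$ carries information, and regard $n$ as a large constant. Lemma~\ref{lem:ach} with $\delta=1$ gives extraction with error $2^{-cn}$ whenever $k\leq d$ and $d_C\geq2^{8n}\sqrt{dk}$. Theorem~\ref{thm:amortised}(b) with $s=1$ gives $\Fbar_k<3/4$ whenever $k\geq2$ and $d_C\leq2^{-n/2}\sqrt{dk}$. For each fixed error $0<\eps\leq1/2$, the least output dimension that permits $k$-correction, or $k$-extraction, is therefore
\[
\Theta_\eps\big(\sqrt{dk}\big),\quad\text{uniformly in }2\leq k\leq d.
\]

\subsection{Erasure channel}

For the qubit erasure channel with transmission probability $\eta\geq1/2$, it is shown in~\cite{HP} that $\cQ_\alpha=\min\big(2\eta/(1+\alpha),\,(2\eta-1)/\alpha\big)$. The strong converse for the quantum capacity already makes this a sharp upper limit when $\alpha\geq2\eta-1$. Theorem~\ref{thm:main} does the same in the phase $0<\alpha<2\eta-1$, where the mutual information is the binding constraint. In both phases it achieves every smaller rate with a single extracting code.

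\section{Summary of results}\label{sec:summary}

For finite-dimensional memoryless channels we have shown the following.
\begin{itemize}
\item For $0<\alpha\leq1$, the single $\alpha$-dit capacity and the weak and strong subspace identification capacities equal $\cQ_\alpha$. They are achieved without shared randomness and with exponentially small error.
\item For $0<\alpha\leq1$, the unassisted and entanglement-assisted $\alpha$-bit capacities obey an exponential strong converse. This holds for one $\alpha$-dit or many, provided their dimension exceeds a constant that depends on the channel, $\alpha$ and the rate.
\item For a single system and any $2\leq k(d)=o(d)$, the best amortised rate of $\log(dk)-2\log d_C$ per channel use is $I(\cN)$.
\end{itemize}

\section{Discussion}\label{sec:discussion}

\subsection{The zero-bit endpoint}

Theorem~\ref{thm:main}(b) cannot extend to $\alpha=0$ as stated, since a two-dimensional subspace can always be recovered with fidelity $1/4$. Lemma~\ref{lem:ach} does apply with $k=2$. It gives every rate below $I(\rho,\cN)$ when $I_c(\rho,\cN)>0$, in agreement with~\cite{HW}.

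\subsection{Open questions}

\begin{itemize}
\item \textbf{Exponents.} We have shown that the error and strong converse exponents are positive, but have not found their values. For weak identification, Corollary~\ref{cor:equal} concerns vanishing error only.
\item \textbf{The logarithm in Theorem~\ref{thm:dvoretzky}.} Without a reference, the correct order is $(d/\hat d)^{1/2}$. We do not know whether a reference makes the extra factor in $\Delta$ necessary.
\item \textbf{Efficiency.} Our encoders are found by the probabilistic method and our decoders by a minimax argument. It would be valuable to have efficient circuits that extract succinctly described subspaces at the same rates.
\end{itemize}

\end{document}
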